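# Optimal Orders of Convergence for Minimization Algorithms That Search Along Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact line search uses infinitely many function values, so bounds that count evaluations do not apply to it. We count lines instead. At each step a deterministic algorithm chooses a line and is given the function, or the function and its gradient, on the whole line. The functions are infinitely differentiable and strongly convex, and memory is unlimited.

For functions of two variables the supremum of the attainable R-orders is found exactly. It is the tribonacci number 1.8393… with function values, and 3 with gradients. If each line must pass through the minimizer on the preceding line, as in the conjugate gradient method, these numbers become 1.7549… and 2.7693….

For functions of $n$ variables, with gradients and unrestricted lines, the supremum is $1+(2\ln n-2\ln\ln n+O(1))/n$.

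## I. Introduction

Bounds on the order of every iteration that uses given data have been obtained by Cohen [5], Brent, Winograd and Wolfe [2], Woźniakowski [14], and recently Colbrook [7]. In these works a step uses finitely many evaluations. Cohen [5], [6] also proved $n$-step quadratic convergence of restarted conjugate gradient algorithms, which gives order $2^{1/n}$ per line search. He left these algorithms outside his optimality theory because an exact search takes an infinite amount of data.

Later results on the order of line search algorithms, such as those of Burmeister [3], Schuller [13], Ritter [12], and Liu, Li and Wen [10], concern particular methods. Under an independence assumption on the directions, quasi-Newton methods reach the positive root of $t^n(t-1)=1$. Griewank, Schlenkrich and Walther [9] reach it without that assumption, using additional derivative data. We know of no published determination of the best local order when everything a line search could observe may be kept and reused.

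We shall find this order for smooth strongly convex functions of two variables, for two kinds of data and two classes of deterministic algorithms. The numbers have a geometric origin. After several lines have been searched, the minimizers consistent with the data lie close to a short arc. With function values the best next line is tangent to the arc, and the curvature of the arc determines the next error. A descent algorithm must use a chord through its current point instead, and is strictly slower.

We then consider gradient data in $R^n$, and give bounds that differ by $O(1/n)$. To this accuracy, all the gradients on a line are worth as much as two of the quasi-Newton steps mentioned above.

Three ideas come from earlier work. The interpolation formula is a Newton form of transfinite interpolation; see Barnhill, Birkhoff and Gordon [1] and Gasca and Maeztu [8]. Building a difficult entire function from corrections that preserve past data goes back to [2], and Gaussian weights are used for this purpose in [7]. Extra Hessian directions were used to accelerate secant methods by Byrd, Schnabel and Shultz [4].

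## II.1 Notation

Consider first a conjugate gradient algorithm. It minimizes $f$ on a line, evaluates the gradient at the point found, and passes the next line through that point. Daniel's version also uses the derivative of the gradient along the line just searched. All of this is determined by $f$ and $\nabla f$ on the lines, and we take these restrictions as the data.

We use the following notation.

(i) $\mathcal F_n$ is the set of $f\in C^\infty(R^n)$ whose Hessian is bounded below by a positive multiple of $I$. The minimizer of $f$ is $\alpha$.

(ii) $\Lambda_k$ is the $k$th line, and $x_k$ is the minimizer of $f$ on $\Lambda_k$.

(iii) The data of type $s=1$ on a line is the restriction of $f$ to it. The data of type $s=2$ is the restriction of $f$ and $\nabla f$.

(iv) $C$ and $c$ are positive constants, which may depend on $f$ but not on the step number.

Comparing $f(x_k)$ with the value at the point of $\Lambda_k$ nearest to $\alpha$ gives, for lines within distance 1 of $\alpha$,

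$$\operatorname{dist}(\alpha,\Lambda_k)\le |x_k-\alpha|\le C\operatorname{dist}(\alpha,\Lambda_k).\tag{1}$$

## II.2 Classes of Algorithms and Order of Convergence

**(2) Definition:** An *algorithm of type $s$* is a deterministic rule that chooses $\Lambda_{k+1}$ from $\Lambda_1,\dots,\Lambda_k$ and the data of type $s$ on them. It is a *descent algorithm* if always $x_k\in\Lambda_{k+1}$.

No regularity is required of the rule. Since it may use all past data, the encoding of memory discussed in [5] gives no advantage.

Coordinate descent and Powell's conjugate direction method [11] are descent algorithms of type 1. Conjugate gradient and variable metric methods with exact searches are descent algorithms of type 2, apart from the evaluation of the initial gradient.

**(3) Definition:** An algorithm *has order* $t>1$ if for every $f\in\mathcal F_n$ there is $c>0$ such that $|x_k-\alpha|\le\exp(-ct^k)$ for all large $k$. The *optimal order* of a class of algorithms is the supremum of the orders of its members.

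In the rest of Part II, $n=2$. For each class, $\rho$ denotes the following number, the cubics having exactly one root greater than 1.

| Data | All algorithms | Descent algorithms |
|---|---|---|
| $s=1$ | $\rho^3=\rho^2+\rho+1$, $\ \rho\approx1.8393$ | $\rho^3=2\rho^2-\rho+1$, $\ \rho\approx1.7549$ |
| $s=2$ | $\rho=3$ | $\rho^3=3\rho^2-\rho+1$, $\ \rho\approx2.7693$ |

We shall prove that $\rho$ is the optimal order in each case.

## II.3 Interpolation on Lines

**(4) Lemma:** Take $m$ distinct lines and list each of them $s$ times. Let $\lambda_1,\dots,\lambda_N$, $N=sm$, be their signed distance functions, and put $W=\lambda_1\cdots\lambda_N$. Then

$$f=\hat f+Wh,\tag{5}$$

where $\hat f$ and $h$ are smooth and $\hat f$ depends only on the data of type $s$ on the lines. If all the lines meet a fixed disc, the $C^3$ norms of $\hat f$ and $h$ on that disc are bounded independently of the lines.

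**Proof:** Let $\nu_i=\nabla\lambda_i$, and let $\pi_i$ be the orthogonal projection on the $i$th line. Put $h_0=f$ and

$$h_i(x)=\int_0^1\nu_i\cdot\nabla h_{i-1}\big(\pi_ix+\theta\lambda_i(x)\nu_i\big)\,d\theta .$$

Then $h_{i-1}=h_{i-1}\circ\pi_i+\lambda_ih_i$. So (5) holds with $h=h_N$ and

$$\hat f=\sum_{i=1}^N\lambda_1\cdots\lambda_{i-1}\,(h_{i-1}\circ\pi_i).$$

The $C^r$ norm of $h_i$ on a disc is bounded by a constant times the $C^{r+1}$ norm of $h_{i-1}$ on a fixed larger disc. This gives the bounds.

Since $\hat f$ is linear in $f$, it remains to show that zero data gives $\hat f=0$. In that case $h_{i-1}$ vanishes on each line to the order with which that line occurs in positions $i,\dots,N$. Indeed, if this holds for $i$, then $h_{i-1}=\lambda_ih_i$. Division by $\lambda_i$ lowers the order on its own line by one. It preserves the order on any other line away from the intersection point, and hence everywhere by continuity. Thus every $h_{i-1}\circ\pi_i$ is zero. ∎

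## II.4 Interpolatory Algorithms

We first separate the question of starting from that of order. A *trial* is a procedure that is given a point $y$ and a positive integer $a$, searches lines numbered from 1, and may stop with failure.

**(6) Lemma:** Let $n\ge2$ and $t>1$. Suppose that for every $f\in\mathcal F_n$ a trial satisfies:

(a) for some $a$, it never fails if $y$ is close enough to $\alpha$;

(b) in any run that never fails, $|x_k-\alpha|=O(\exp(-t^k))$.

Then there is an algorithm of the same type with order $t$. It is a descent algorithm if each trial has $y\in\Lambda_1$ and $x_k\in\Lambda_{k+1}$.

**Proof:** Let $a_1,a_2,\dots$ contain every positive integer infinitely often. In round $i$, make one sweep of coordinate descent from the best point found so far, initially the origin. Call the result $y_i$, and run the trial with $(y_i,a_i)$ until it fails.

A sweep from $x$ to $y_i$ lowers $f$ by at least $c|y_i-x|^2$. Each partial derivative vanishes at a point of the sweep, so $|\nabla f(y_i)|\le C|y_i-x|$. If there were infinitely many rounds we would have $y_i\to\alpha$, contrary to (a). So some trial never fails, and (b) applies. ∎

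Now let $n=2$ and fix $1<t<\rho$. Put $A=s(1+t^{-1}+\dots+t^{1-m})$ and

$$\gamma=\begin{cases}\min(A,\ 2A-2-1/t)&\text{all algorithms, } s=1,\\ \min(A,\ 2A-3)&\text{all algorithms, } s=2,\\ A-1/t&\text{descent algorithms.}\end{cases}$$

We choose $m$ so large that

$$A>2,\qquad \gamma>t.\tag{7}$$

To see that this is possible, note that $A\to st/(t-1)$ as $m\to\infty$. The limit exceeds 2 if $s=1$ and exceeds 3 if $s=2$. In the limit, $2A-2-1/t>t$ for $s=1$ reduces to $t^3<t^2+t+1$. Similarly, $A-1/t>t$ reduces to $t^3<(s+1)t^2-t+1$.

**(8) Definition:** The *interpolatory trial* is as follows. Put $\delta_k=\exp(-at^k)$. The first $m$ lines are pairwise nonparallel, with $y\in\Lambda_1$ and $x_j\in\Lambda_{j+1}$.

For $k\ge m$, form $\hat f$ and $W$ from the last $m$ lines. Let $z$ be a critical point of $\hat f$ nearest to $x_k$, let $\hat H=\nabla^2\hat f(z)$, and let $u$ be a unit vector along $\Lambda_k$. One of two rules is used throughout.

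(i) *Tangent rule*, for the class of all algorithms. The line $\Lambda_{k+1}$ passes through $z$ in the direction $\hat H^{-1}\nabla W(z)$. Any direction is used if this vector is zero.

(ii) *Chord rule*, for descent algorithms. The line $\Lambda_{k+1}$ passes through $x_k$ and $z$. If they coincide, its direction $v$ satisfies $u^T\hat Hv=0$.

If the line repeats an earlier one, it is made new by turning it through an angle at most $\delta_{k+1}$, about $z$ in (i) and about $x_k$ in (ii). The trial fails if $z$ does not exist, if $\hat H$ is singular, or if

$$|z-x_k|+|x_{k+1}-x_k|>\exp(-t^k).$$

**(9) Theorem:** For $n=2$, each of the four classes contains an algorithm of every order $t$ with $1<t<\rho$.

**Proof:** We verify the conditions of Lemma (6).

For (a), we show by induction that $\operatorname{dist}(\alpha,\Lambda_j)\le\delta_j$ when $a$ is large and $y$ is close to $\alpha$. For $j\le m$ this follows from $f(x_j)\le f(y)$. Assume it for $j\le k$, and write $\delta=\delta_k$. The constants below do not depend on $a$.

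By (1), there is a constant $R$ with $|x_k-\alpha|\le R\delta/4$. On the disc $D$ of radius $R\delta$ about $\alpha$, the distance to $\Lambda_j$ is $O(\delta_j)$. The product rule gives, on $D$,

$$W=O(\delta^A),\quad \nabla W=O(\delta^{A-1}),\quad u\cdot\nabla W=O(\delta^{A-1/t}),\quad \nabla^2W=O(\delta^{A-2}).\tag{10}$$

The third estimate holds because the factors belonging to $\Lambda_k$ are constant in the direction $u$. If $s=1$, the last estimate improves to $O(\delta^{A-1-1/t})$, since the two differentiated factors belong to different lines.

By (5), (7) and (10), $\hat f$ is uniformly strongly convex on $D$ for large $a$, and $\nabla\hat f(\alpha)=O(\delta^{A-1})=o(\delta)$. Hence $\hat f$ has exactly one critical point in $D$. That point is $z$, and $|z-\alpha|=O(\delta^{A-1})$. Since $\nabla f(\alpha)=0$ and $2A-2>A$,

$$\hat H(\alpha-z)=-h(\alpha)\nabla W(\alpha)+O(\delta^A).\tag{11}$$

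For the tangent rule, replace $\nabla W(\alpha)$ in (11) by $\nabla W(z)$. The additional error is $O(\delta^{A-1}\sup_D|\nabla^2W|)$. So the line passes within $O(\delta^\gamma)$ of $\alpha$.

For the chord rule, $\hat f=f$ on $\Lambda_k$, so $u\cdot\nabla\hat f$ vanishes at both $x_k$ and $z$. The unit direction $v$ of the chord therefore satisfies $u^T\hat Hv=O(\delta)$, and a unit normal to the chord is $\hat Hu/|\hat Hu|+O(\delta)$. By (10) and (11), the distance from $\alpha$ to the chord is

$$O(\delta^{A-1/t})+O(\delta|z-\alpha|)=O(\delta^\gamma).$$

Turning the line adds $O(\delta\,\delta_{k+1})$. As $\gamma>t$, the total is at most $\delta_{k+1}=\delta^t$ for large $a$. Also $|z-x_k|+|x_{k+1}-x_k|=O(\delta)$, so the trial does not fail. This proves (a).

For (b), suppose a run never fails. Then $x_k$ converges to some $x^*$ with error $O(\exp(-t^k))$, and the points $z$ have the same limit. Every factor of $W$ tends to zero at $z$, there are at least two factors, and $h$ is bounded in $C^1$ near $x^*$. Hence $\nabla f(z)=\nabla(Wh)(z)\to0$, and $x^*=\alpha$. ∎

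## II.5 Construction of a Difficult Function

Fix any algorithm of type $s$. We construct functions $f_k$ with minimizers $\alpha_k$, beginning with $f_0=|x|^2/2$.

At stage $k\ge0$, let $\Lambda_1,\dots,\Lambda_{k+1}$ be the lines chosen by the algorithm on $f_k$. Write $\Lambda_j=\{x:\nu_j\cdot x=b_j\}$ with $|\nu_j|=1$, and put

$$\ell_j(x)=\frac{\nu_j\cdot x-b_j}{1+|b_j|},\qquad W_k=e^{-|x|^2}\prod_{j\le k}\ell_j^{\,s},\qquad \varepsilon_k=e^{-K(k+1)^2},\tag{12}$$

where $K$ is a large constant.

The *candidates* at stage $k$ are the functions $f_k+W_kh$, where $h$ is affine with coefficient vector of norm at most $\varepsilon_k$. They have the same data on $\Lambda_1,\dots,\Lambda_k$, and so all lead to the same line $\Lambda_{k+1}$. We let $f_{k+1}$ be a candidate whose minimizer is farthest from $\Lambda_{k+1}$.

The $C^3(R^2)$ norm of $W_kh$ is at most $\varepsilon_k\exp(C(k+1)\ln(k+2))$. For large $K$, every candidate is therefore within $1/10$ of $f_0$ in this norm. Its minimizer is unique, depends continuously on $h$, and lies in $|x|\le1/10$. In that disc,

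$$\tfrac25\min(1,\operatorname{dist}(x,\Lambda_j))\le|\ell_j(x)|\le\min(1,\operatorname{dist}(x,\Lambda_j)).\tag{13}$$

The corrections are also summable on every complex ball. Thus $f=\lim f_k$ is entire and belongs to $\mathcal F_2$. It has the same data as $f_k$ on $\Lambda_1,\dots,\Lambda_k$, so the algorithm applied to $f$ chooses exactly the lines $\Lambda_j$.

Put

$$d_j=\min(1,\operatorname{dist}(\alpha_j,\Lambda_j)),\qquad p_k=d_1\cdots d_k,\qquad \mu_k=\min(1,d_1,\dots,d_k).$$

**(14) Lemma:** If $K$ is large, then:

(a) $d_{k+1}\ge25^{-k-1}\varepsilon_kp_k^s$ for $k\ge0$;

(b) for $k\ge1$, the minimizer of every candidate at stage $k$ is within $4^{-k}\mu_k$ of $\alpha_k$.

**Proof:** Assume both statements at earlier stages. Then $|\alpha_k-\alpha_j|\le d_j/3$ for $1\le j\le k$. By (13), $d_j/5\le|\ell_j(\alpha_k)|\le2d_j$. The minimizer $\beta$ of a candidate satisfies

$$\beta-\alpha_k=-\bar H^{-1}\nabla(W_kh)(\alpha_k),\tag{15}$$

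where $\bar H$ is the mean Hessian of the candidate on the segment from $\alpha_k$ to $\beta$.

Take $h=\pm\frac12\varepsilon_k\nu_{k+1}\cdot(x-\alpha_k)$. By (15), the components of the two minimizers along $\nu_{k+1}$ differ by at least $\frac12\varepsilon_k|W_k(\alpha_k)|$. One of them is at least half this far from $\Lambda_{k+1}$, which gives (a).

For any admissible $h$, (15) gives $|\beta-\alpha_k|\le C^k\varepsilon_kp_k^s/\mu_k$, with $C$ absolute. If $\mu_k=d_j$, then (a) at stage $j-1$ gives

$$p_k^s/\mu_k\le p_{j-1}^s\le25^k\mu_k/\varepsilon_{k-1}.$$

Since $\varepsilon_k/\varepsilon_{k-1}=e^{-K(2k+1)}$, (b) follows. ∎

The function $f$ is now fixed. Make a linear change of variables so that $\nabla^2f(\alpha)=I$. In the new variables redefine

$$d_j=\min(1,\operatorname{dist}(\alpha,\Lambda_j)),$$

and redefine $p_k$ and $\mu_k$ accordingly. By (14b), each $d_j$ changes by a bounded factor. Let $\lambda_j$ be the signed distance from $\Lambda_j$, positive at $\alpha$, and let $\nu_j=\nabla\lambda_j$.

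Write $X\gtrsim Y$ for $X\ge e^{-Ck^2}Y$, and let $o(1)$ refer to $k\to\infty$. The construction gives four facts.

(F1) If $\beta$ minimizes a candidate at stage $k$, then $|\beta-\alpha|=o(\mu_k)$ and $d_{k+1}\ge c\min(1,\operatorname{dist}(\beta,\Lambda_{k+1}))$.

(F2) The candidates have uniformly bounded second and third derivatives. At points within $o(1)$ of $\alpha$, their Hessians are $I+o(1)$.

(F3) At points within $o(\mu_k)$ of $\alpha$, we have $|W_k|\gtrsim p_k^s$ and

$$\nabla\ln|W_k|=s\sum_{j\le k}\nu_j/\lambda_j+O(1).$$

(F4) $d_{k+1}\gtrsim p_k^s$.

Fact (F4) alone bounds the order by $s+1$. To improve on it we use the sum in (F3). An algorithm can make that sum cancel, for instance by placing lines on opposite sides of $\alpha$, so we single out the steps at which one term dominates.

**(16) Definition:** Step $k$ is a *record* if $d_k\le\mu_{k-1}/k^2$.

If $k$ is a record, then at points within $o(d_k)$ of $\alpha$,

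$$\nabla W_k=\frac{sW_k}{d_k}\,(\nu_k+o(1)),\qquad \nabla^2W_k=O(|W_k|/d_k^2).\tag{17}$$

**(18) Lemma:** Let $s=1$. If $k-1$ and $k$ are records, then $d_{k+1}\gtrsim p_{k-1}p_{k-2}$.

**Proof:** We may assume $k$ is large. Put $\omega=\nu_k\cdot\nu_{k-1}$.

Suppose first that $|\omega|\ge1/2$. Consider the candidates at stage $k-1$ with constant $h=\pm\varepsilon_{k-1}$. By (15) and (17), the components of their minimizers along $\nu_k$ differ by an amount $\gtrsim p_{k-1}/d_{k-1}=p_{k-2}$. So $d_k\gtrsim p_{k-2}$ by (F1), and (F4) gives the result.

Suppose now that $|\omega|<1/2$. Write $W_k=\lambda_kQ$ and $q=Q(\alpha)$. Here $Q$ is a constant multiple of $W_{k-1}$, and $|q|\gtrsim p_{k-1}$. Apply (17) at step $k-1$ and use $d_k=o(d_{k-1})$. At points within $o(d_k)$ of $\alpha$ we obtain

$$\nabla W_k=q(\nu_k+o(1)),\qquad \nabla^2W_k=\frac q{d_{k-1}}\big(\nu_k\nu_{k-1}^T+\nu_{k-1}\nu_k^T+o(1)\big).$$

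For $|\theta|\le\varepsilon_k$, let $\beta(\theta)$ minimize $F=f_k+\theta W_k$. Differentiating $\nabla F(\beta)=0$ twice with respect to $\theta$ gives

$$\nabla^2F\,\beta'=-\nabla W_k,\qquad \nabla^2F\,\beta''=-2\nabla^2W_k\,\beta'-D^3F(\beta',\beta').$$

Since $d_{k-1}=o(1)$, it follows from (F2) that, uniformly in $\theta$,

$$\beta'=-q(\nu_k+o(1)),\qquad \beta''=\frac{2q^2}{d_{k-1}}\big(\omega\nu_k+\nu_{k-1}+o(1)\big).$$

Let $\phi(\theta)=\lambda_{k+1}(\beta(\theta))$. If $|\nu_{k+1}\cdot\nu_k|\ge1/4$, then $|\phi'|\ge|q|/5$ throughout, and so $\max|\phi|\gtrsim p_{k-1}\ge p_{k-1}p_{k-2}$.

Otherwise, resolving along $\nu_k$ and its perpendicular gives

$$|\nu_{k+1}\cdot(\omega\nu_k+\nu_{k-1})|\ge\frac{\sqrt3}2\cdot\frac{\sqrt{15}}4-\frac14>0.58 .$$

Thus $|\phi''|\ge q^2/d_{k-1}$ throughout. A second difference shows that

$$\max|\phi|\ge\frac{\varepsilon_k^2q^2}{4d_{k-1}}\gtrsim p_{k-1}p_{k-2}.$$

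In both cases (F1) completes the proof. ∎

**(19) Lemma:** Let the algorithm be a descent algorithm. If $k$ is a record and at least one of $k-1$, $k-2$ is a record, then $d_{k+1}\gtrsim p_k^s/d_{k-1}$.

**Proof:** Again let $k$ be large. Whenever $d_j=o(1)$, the gradient $\nabla f(x_j)=(I+o(1))(x_j-\alpha)$ is parallel to $\nu_j$. Hence $\alpha-x_j=d_j(\nu_j+o(1))$. Since $x_j\in\Lambda_{j+1}$,

$$d_{j+1}=d_j\,(\nu_{j+1}\cdot\nu_j+o(1)).\tag{20}$$

Under either hypothesis, then, $d_{k-1}=o(1)$. The line $\Lambda_k$ contains $x_{k-1}$ and $x_k$, and $d_k=o(d_{k-1})$. So it has a unit direction $u=\nu_{k-1}+o(1)$.

We claim that at points within $o(d_k)$ of $\alpha$,

$$u\cdot\nabla\ln|W_k|\ge\frac1{2d_{k-1}}.\tag{21}$$

In the sum in (F3), the term $j=k$ contributes zero, and the term $j=k-1$ contributes $(1+o(1))/d_{k-1}$. If $k-1$ is a record, the remaining terms contribute $o(1/d_{k-1})$.

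If $k-2$ is a record, (20) gives $d_{k-1}\le2d_{k-2}$ and $\nu_{k-1}\cdot\nu_{k-2}\ge-o(1)$. The term $j=k-2$ is then at least $-o(1/d_{k-1})$, and the earlier terms contribute $o(1/d_{k-1})$. This proves (21).

Let $\beta$ minimize $f_k+\varepsilon_kW_k$. Put $\eta=\varepsilon_k|W_k(\beta)|$ and $\psi=u\cdot\nabla f_k$. Then $\psi(\alpha_k)=0$. Also $\psi(x_k)=0$, because $f_k=f$ on $\Lambda_k$. From $\nabla f_k(\beta)=-\varepsilon_k\nabla W_k(\beta)$, together with (17) and (21),

$$|\psi(\beta)|\ge\frac{\eta}{2d_{k-1}},\qquad |\beta-\alpha_k|\le\frac{C\eta}{d_k}.\tag{22}$$

Let $w$ be the larger of the distances from $\alpha_k$ and $\beta$ to $\Lambda_{k+1}$. We show that

$$|\psi(\beta)|\le C\big(w+d_k|\beta-\alpha_k|\big).\tag{23}$$

By (F1), $|\beta-\alpha_k|=o(d_k)$, so (23) is immediate if $w>d_k/4$. Otherwise let $\alpha^*$ and $\beta^*$ be the projections of $\alpha_k$ and $\beta$ on $\Lambda_{k+1}$. This line contains $x_k$, and

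$$\psi(x_k)=0,\qquad \psi(\alpha^*)=O(w),\qquad d_k/2\le|\alpha^*-x_k|\le2d_k .$$

The second derivatives of $\psi$ are bounded. By the mean value theorem, its derivative along $\Lambda_{k+1}$ is therefore $O(w/d_k+d_k)$ within $3d_k$ of $x_k$. Moving from $\alpha^*$ to $\beta^*$ and then to $\beta$ gives (23).

Since $d_{k-1}=o(1)$, (22) and (23) imply $w\ge c\eta/d_{k-1}\gtrsim p_k^s/d_{k-1}$. Both $\alpha_k$ and $\beta$ minimize candidates at stage $k$, so (F1) completes the proof. ∎

## II.6 Optimal Orders in the Plane

It remains to show that an algorithm cannot gain by avoiding records.

**(24) Theorem:** For every algorithm in one of the four classes, there are an entire function $f\in\mathcal F_2$ and a constant $C$ such that

$$|x_k-\alpha|\ge\operatorname{dist}(\alpha,\Lambda_k)\ge\exp(-C\rho^k)\qquad\text{for all }k.$$

Consequently the optimal order of each class is the number $\rho$ given in Section II.2.

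**Proof:** Take the function of Section II.5. Put $L_k=\ln(1/d_k)\ge0$ and $S_k=L_1+\dots+L_k$. Write $X\preceq Y$ for $X\le Y+Ck^2$. By (F4),

$$L_{k+1}\preceq sS_k,\qquad S_{k+1}\preceq(s+1)S_k .\tag{25}$$

If $k$ is not a record, then $L_k\preceq\max_{j<k}L_j$. For $s=1$, (25) gives $L_j\preceq S_j/2$. Therefore, for $s=1$,

$$\begin{aligned}S_k&\preceq\tfrac32S_{k-1}&&\text{if $k$ is not a record,}\\ S_k&\preceq2S_{k-2}&&\text{if neither $k$ nor $k-1$ is a record.}\end{aligned}\tag{26}$$

In each case below we assume bounds with a constant $B$ for indices $j\le k$, and obtain them at $k+1$ with an additive error $O(k^2)$. The constant then grows by $O(k^2\rho^{-k})$. These increments are summable, so $L_k=O(\rho^k)$.

*All algorithms, $s=2$.* The bound $S_j\le B3^j$ is preserved by (25).

*All algorithms, $s=1$.* If $k$ and $k-1$ are records, Lemma (18) gives

$$S_{k+1}\preceq S_k+S_{k-1}+S_{k-2}.$$

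If $k$ is not a record, (25) and (26) give $S_{k+1}\preceq3S_{k-1}$. If $k-1$ is not a record, they give $S_{k+1}\preceq6S_{k-2}$. Since $\rho^3=\rho^2+\rho+1$, $\rho^2>3$ and $\rho^3>6$, the bound $S_j\le B\rho^j$ is preserved.

*Descent algorithms, $s=2$.* Assume $L_j\le B\rho^j$, so that $S_j\le B\rho^{j+1}/(\rho-1)\le2B\rho^j$. If $k$ and $k-1$ are records, Lemma (19) gives

$$L_{k+1}\preceq2L_k+L_{k-1}+2S_{k-2}\le B\rho^{k-1}\Big(\frac{2\rho^2}{\rho-1}-1\Big)=B\rho^{k+1}.$$

If $j$ is not a record, then $S_j\preceq3B\rho^{j-1}$. By (25), this gives $L_{k+1}\preceq6B\rho^{k-1}$ when $j=k$, and $L_{k+1}\preceq18B\rho^{k-2}$ when $j=k-1$. Both suffice, because $\rho^2>6$ and $\rho^3>18$.

*Descent algorithms, $s=1$.* Here $1.7548<\rho<1.7549$, and

$$\rho^4=\rho^3+\rho^2+1,\qquad 5.4<\rho^3<5.5,\qquad \rho^5>16.5,\qquad\rho^7>44,\qquad\rho^8>88 .$$

Put $U_j=4S_j+3L_j$, so that $U_j\preceq5.5\,S_j$. We preserve the two bounds

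$$S_j\le B\rho^j,\qquad U_j\le B\rho^{j+3}.$$

Both follow at $k+1$ from any estimate $S_{k+1}\preceq bS_{k+1-i}$ with $5.5\,b\le\rho^{i+3}$. By (25) and (26), such an estimate holds in three cases:

- If $k$ is not a record, then $S_{k+1}\preceq3S_{k-1}$.
- If neither $k-1$ nor $k-2$ is a record, then $S_{k+1}\preceq8S_{k-3}$.
- If neither $k-2$ nor $k-3$ is a record, then $S_{k+1}\preceq16S_{k-4}$.

Suppose none of these occurs. Lemma (19) then gives $L_{k+1}\preceq L_k+S_{k-2}$.

If $k-1$ is a record, the lemma also gives $L_k\preceq L_{k-1}+S_{k-3}$. Hence

$$L_{k+1}\preceq S_{k-1}+S_{k-3}\le(1-1/\rho)B\rho^{k+1},\qquad S_{k+1}\preceq B\rho^{k+1}.$$

Suppose instead that $k-1$ is not a record. The values $f(x_j)$ do not increase, so (1) gives $d_j\le Cd_i$ for $i<j$. Thus $L_{k-1}\preceq L_{k-2}$, and $L_k\preceq S_{k-1}\preceq S_{k-2}+L_{k-2}$. It follows that

$$L_{k+1}\preceq2S_{k-2}+L_{k-2}\preceq2.5\,B\rho^{k-2},\qquad S_{k+1}\preceq U_{k-2}\le B\rho^{k+1}.$$

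In both situations $L_{k+1}\preceq0.463\,B\rho^{k+1}$. Therefore $U_{k+1}\preceq5.389\,B\rho^{k+1}\le B\rho^{k+4}$, as required.

This proves the error bound. The last assertion follows from Theorem (9). ∎

**(27) Remark:** The difficult function is not badly conditioned. By increasing $K$, it can be made arbitrarily close to $|x|^2/2$ in the $C^3$ norm.

## III. Functions of n Variables

In this part the lines are unrestricted. Let $\rho(n,s)$ be the optimal order of all algorithms of type $s$ on $\mathcal F_n$.

**(28) Lemma:** $\rho(n+1,s)\le\rho(n,s)$ for $n\ge2$. In particular, no algorithm of type 1 exceeds the tribonacci order in any dimension $n\ge2$.

**Proof:** Given $f\in\mathcal F_n$, run an algorithm for $n+1$ variables on $f(x)+\xi^2/2$. Each of its lines projects into a line of $R^n$, whose data determine the data required. Projection does not increase the distance to the minimizer, so (1) applies. ∎

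For $b>0$, let $\tau(m,b)$ be the root greater than 1 of $t^m=t^{m-1}+b$.

**(29) Theorem:** For $n\ge4$,

$$\tau(\lceil n/2\rceil,1)\le\rho(n,2)\le\tau(\lfloor n/2\rfloor,2).$$

Hence $\rho(n,2)=1+(2\ln n-2\ln\ln n+O(1))/n$.

**Proof:** *The left inequality.* By Lemma (28) we may assume $n=2m$. Fix $1<t<\tau(m,1)$ and put $\delta_k=\exp(-at^k)$. Let $w_1,w_2,\dots$ run cyclically through the coordinate vectors $e_1,\dots,e_{m-1}$, and let $E$ be their span. Denote the unit direction of $\Lambda_j$ by $v_j$.

We define a trial. For $j\le m$, the line $\Lambda_j$ passes through $y+\delta_jw_j$ with $v_j=e_{m-1+j}$. For $k\ge m$, the data determine the following $n-1$ pairs $(u,\bar u)$:

$$\big(v_j,\ \nabla^2f(x_j)v_j\big),\qquad k-m<j\le k,$$

$$\Big(\frac{x_j-x_k}{\delta_j},\ \frac{\nabla f(x_j)-\nabla f(x_k)}{\delta_j}\Big),\qquad k-m<j<k.$$

Let $\Lambda_{k+1}$ be the solution set of the $n-1$ equations

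$$\bar u\cdot(x-x_k)+u\cdot\nabla f(x_k)=0,\tag{30}$$

translated by $\delta_{k+1}w_{k+1}$. The trial fails if this set is not a line or if $|\nabla f(x_k)|>\exp(-t^k)$. Condition (b) of Lemma (6) follows from strong convexity.

For condition (a), let $H=\nabla^2f(\alpha)$ and $\kappa=\lambda_{\min}(H)/(2\lambda_{\max}(H))$. We choose $\theta$ small and then $a$ large. Here $o(1)$ refers to $a\to\infty$, uniformly in $k$. We prove by induction that:

(i) $\operatorname{dist}(\alpha+\delta_jw_j,\Lambda_j)\le\theta\delta_j$;

(ii) $v_j$ is at distance at least $\kappa$ from $E+\operatorname{span}\{v_i:\max(0,j-m)<i<j\}$.

Both hold for $j\le m$ when $y$ is close to $\alpha$. Assume them for $j\le k$. By (1) and (i),

$$x_j-\alpha=\delta_j\big(w_j+c_jv_j+O(\theta)\big),\qquad c_j=O(1).$$

By (ii), the unit vectors $e_1,\dots,e_{m-1},v_{k-m+1},\dots,v_k$ have Gram determinant at least $\kappa^{2m}$. Call their span $V$. The vectors $u$ are the $v_j$ and the vectors $w_j+c_jv_j+O(\theta)+o(1)$. So they are uniformly independent, and their span is within an angle $O(\theta)+o(1)$ of $V$.

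We have $\bar u=Hu+O(\delta_{k-m+1})$. Thus (30) is a uniformly well conditioned system and defines a line. Its direction is $H$-orthogonal to $V$ up to $O(\theta)+o(1)$, which gives (ii) at $k+1$.

The residuals of (30) at $\alpha$ are $O(\delta_k\delta_{k-m+1})$. This is $o(\delta_{k+1})$, because $1+t^{1-m}>t$, and (i) follows at $k+1$. Finally $\nabla f(x_k)=O(\delta_k)$, so the trial does not fail. Lemma (6) now gives order $t$.

*The right inequality.* Let $m=\lfloor n/2\rfloor$ and fix an algorithm. Any $m$ lines lie in a hyperplane. Once $\Lambda_j$ is known, choose a hyperplane $\Pi_j$ containing every $\Lambda_i$ with $\max(0,j-m)<i\le j$. Define $\ell_j$ from $\Pi_j$, and $\varepsilon_k$, as in (12).

Let $J_k$ be the set of $j\in\{1,\dots,k\}$ congruent to $k$ or $k+1$ modulo $m$. Put

$$R_k=e^{-|x|^2}\prod_{j\in J_k}\ell_j,\qquad r_{k+1}=\varepsilon_k\prod_{j\in J_k}r_j\qquad(k\ge0).$$

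Each of $\Lambda_1,\dots,\Lambda_k$ lies in the zero sets of two factors of $\ell_{k+1}R_k$, one from each residue class. So adding a multiple of $\ell_{k+1}R_k$ preserves their data.

Begin with $f_0=|x|^2/2$. We arrange that

$$\operatorname{dist}(\alpha_j,\Pi_j)\ge2r_j,\qquad|\alpha_j-\alpha_{j-1}|\le10r_j .$$

Since $r_{j+1}\le\varepsilon_jr_j$, all later minimizers then stay at distance at least $r_j$ from $\Pi_j$, provided $K$ is large. By (13), $|R_k(\alpha_k)|\ge3^{-k-1}r_{k+1}/\varepsilon_k$.

If $\operatorname{dist}(\alpha_k,\Pi_{k+1})\ge2r_{k+1}$, put $f_{k+1}=f_k$. Otherwise let $\lambda$ be a signed distance from $\Pi_{k+1}$, and put

$$f_{k+1}=f_k+8r_{k+1}\,\lambda R_k/R_k(\alpha_k).$$

As in Section II.5, for large $K$ these corrections have total $C^3$ norm at most $1/10$ and are summable on complex balls. The gradient of the correction at $\alpha_k$ is $8r_{k+1}(\nabla\lambda+\zeta)$, where

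$$|\zeta|\le2\cdot3^{k+1}\varepsilon_k|\nabla R_k(\alpha_k)|\le1/10 .$$

By the argument of (15), the minimizer moves by at most $10r_{k+1}$, and its component normal to $\Pi_{k+1}$ changes by at least $6r_{k+1}$. This completes the induction.

The limit $f$ belongs to $\mathcal F_n$, produces the same lines, and satisfies $\operatorname{dist}(\alpha,\Lambda_k)\ge r_k$. For $\tau=\tau(m,2)$,

$$\sum_{j\in J_k}\tau^{j-k-1}\le\frac{\tau^{-1}+\tau^{-m}}{1-\tau^{-m}}=1 .$$

The summation argument in the proof of Theorem (24) gives $\ln(1/r_k)=O(\tau^k)$, which proves the right inequality.

*The asymptotic formula.* For fixed $b$, put $X=m(\tau(m,b)-1)$. The defining equation gives $X=O(\ln m)$, and then $X+\ln X=\ln m+O(1)$. Hence $X=\ln m-\ln\ln m+O(1)$. Taking $m=n/2+O(1)$ completes the proof. ∎

**(31) Remark:** We have not determined the exact optimal orders for $n\ge3$, nor whether the four suprema in the plane are attained. The upper bounds on order are proved for deterministic algorithms only.
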